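# A Complexity Dichotomy for Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate bilinear programming returns a value function whose greedy policy loses at most $2\gamma/(1-\gamma)$ times the smallest representable Bellman residual. Solving the program is NP-hard, but this does not show that its guarantee is hard to meet. We ask which approximation architectures allow the guarantee to be met in polynomial time, and we answer for every finite set of polyhedral constraint types. If all types are closed under componentwise maximum, a short sequence of linear programs meets the guarantee, although minimizing the residual remains NP-hard. Otherwise, the best polynomial-time factor is exactly $2\gamma/(1-\gamma)^2$, unless P = NP. No intermediate value occurs. Aggregation, monotonicity, and convexity fall on the first side; linear features and concavity fall on the second. For linear features, the lower bound also holds for the minimum of any number of representable functions and for the maximum of polynomially many, measured in the number of features.

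## 1. Motivation

A common way to handle a large Markov decision process (MDP) is to choose a value function from a restricted set and act greedily with respect to it. The guarantees for such methods come in two strengths. Approximate value and policy iteration amplify their errors by the square of the horizon $1/(1-\gamma)$ (Bertsekas and Tsitsiklis, 1996). Global minimization of the Bellman residual amplifies its error only by the horizon.

Petrik and Zilberstein (2010) formulated the second approach as *approximate bilinear programming* (ABP). They allow the representable value functions to form any polyhedron that contains the constants, and they show that minimizing the residual is NP-hard. This leaves two gaps. The residual is only a means of obtaining a good policy, and an efficient method might reach the same policy loss by another route. In addition, their reduction uses one specially designed basis, whereas a practitioner chooses among aggregation, interpolation, and shape constraints.

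Our goal is to determine *how the choice of architecture affects the policy loss that can be guaranteed in polynomial time*. The answer depends on one property: whether the maximum of two representable functions is always representable. When it is, efficiency costs nothing. When it is not, efficiency costs exactly one more factor of the horizon, however slightly the property fails.

Section 2 fixes notation and Section 3 states the dichotomy. Sections 4 and 5 prove its two sides; the lower bound in Section 5 is the main technical contribution. Section 6 treats minima and maxima of linear value functions. Section 7 classifies the bilinear programs themselves and discusses earlier work. The remaining proofs are in the appendix.

We assume throughout that the MDP is given as an explicit table, so its optimal value function is easy to compute. The lower bounds therefore isolate the difficulty of finding a good *representable* function. They owe nothing to sampling or exploration.

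## 2. Framework and Notation

This section collects the standard facts that we use. An MDP has a finite state set $S$, finite action sets $A(s)$, rational transition probabilities $P(s,a,s')$, and rational rewards $r(s,a)$. The discount $\gamma\in(0,1)$ is a fixed rational number. The horizon is $H=1/(1-\gamma)$, so $H-1=\gamma H$.

A policy $\pi$ is deterministic and stationary, and $v_\pi$ is its value function. We write $L_\pi v=r_\pi+\gamma P_\pi v$ and $Lv=\max_\pi L_\pi v$. The fixed point of $L$ is $v^*$. A policy is *greedy* for $v$ when $L_\pi v=Lv$, and its *loss* is $\|v^*-v_\pi\|_\infty$.

The *representable* functions form a rational polyhedron $M\subseteq\mathbb R^S$ that contains all multiples of $\mathbf 1$. Such a polyhedron is invariant under adding constants. We measure its quality by

$$\rho(M)=\min_{v\in M}\|v-Lv\|_\infty .$$

**Lemma 1** (Williams and Baird, 1993; Singh and Yee, 1994). *Let $\pi$ be greedy for $v$.*

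1. *Adding $c\mathbf 1$ to $v$ preserves its greedy policies and adds $(1-\gamma)c\mathbf 1$ to $v-Lv$. Hence, if $a\mathbf 1\le v-Lv\le b\mathbf 1$, some shift of $v$ has residual norm at most $(b-a)/2$.*
2. $\|v-v^*\|_\infty\le H\|v-Lv\|_\infty$.
3. $\|v^*-v_\pi\|_\infty\le 2\gamma H\min\{\|v-Lv\|_\infty,\ \|v-v^*\|_\infty\}$.

The *robust* ABP minimizes $\|v-Lv\|_\infty$ over $v\in M$ with $v\ge Lv$. By Lemma 1, its optimal value is $2\rho(M)$ and its loss is at most $2\gamma H\rho(M)$.

The *expected-loss* ABP minimizes, over the same set, the following bound on the loss under an initial distribution $\alpha$:

$$B(v)=\alpha^{\mathsf T}(v^*-v)+H\max_s\,(v-Lv)(s).$$

Adding a constant does not change $B$, so here the condition $v\ge Lv$ may be dropped.

Our constructions use reward shaping.

**Lemma 2** (Ng et al., 1999). *Given a potential $f:S\to\mathbb Q$, add $f(s)-\gamma\sum_{s'}P(s,a,s')f(s')$ to each reward $r(s,a)$. Then $e+f$ has the same residual and greedy policies in the new MDP as $e$ has in the old one, and every policy has the same loss in both.*

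We may therefore describe an instance by an unshaped MDP, a potential $f$, and constraints on $e+f$. We then call $e$ representable when $e+f\in M$. A constant potential makes all rewards nonnegative if this is desired.

## 3. Approximation Architectures

This section defines architectures through the local constraints that they may impose, and states the main result.

**Definition 3.** A *constraint type* is a rational polyhedron $R\subsetneq\mathbb R^k$ that contains the constant vectors. It is *max-closed* when $x,y\in R$ implies $\max\{x,y\}\in R$, with the maximum taken componentwise. An *architecture* $\Gamma$ is a finite nonempty set of constraint types, and it is max-closed when all its types are. A *$\Gamma$-instance* consists of an MDP and a list of constraints

$$(v(s_1),\dots,v(s_k))\in R,\qquad R\in\Gamma,$$

which defines $M$. The states in a constraint are arbitrary and may repeat.

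| Constraint type | Definition | Max-closed |
|---|---|---|
| Aggregation | $x_1=x_2$ | yes |
| Monotonicity | $x_1\le x_2$ | yes |
| Bounded slope | $-1\le x_1-x_2\le1$ | yes |
| Convexity | $x_1+x_2\ge2x_3$ | yes |
| Linear interpolation | $x_1+x_2=2x_3$ | no |
| Concavity | $x_1+x_2\le2x_3$ | no |
| Bounded curvature | $-1\le x_1+x_2-2x_3\le1$ | no |
| Additivity | $x_1+x_2=x_3+x_4$ | no |

**Definition 4.** An algorithm has *loss factor* $C$ if it always returns some $v\in M$ and a policy greedy for $v$ whose loss is at most $C\rho(M)$. Let $C(\Gamma)$ be the infimum of the loss factors of polynomial-time algorithms on $\Gamma$-instances.

**Theorem 5.** *Assume P $\ne$ NP. For every architecture $\Gamma$ and every rational $\gamma\in(0,1)$,*

$$C(\Gamma)=\begin{cases}\dfrac{2\gamma}{1-\gamma}&\text{if }\Gamma\text{ is max-closed},\\[3mm] \dfrac{2\gamma}{(1-\gamma)^2}&\text{otherwise.}\end{cases}$$

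*In both cases the infimum is attained. Without a time limit, the best loss factor is $2\gamma/(1-\gamma)$ for every $\Gamma$.*

The larger factor is easy to attain. Compute $v^*$ by linear programming, and then compute the member of $M$ closest to it in the $L_\infty$ norm. By Lemma 1, the distance is at most $H\rho(M)$ and the loss is at most $2\gamma H^2\rho(M)$. The theorem says that, unless the architecture is max-closed, no efficient method improves on this projection by any fixed percentage.

## 4. Max-Closed Architectures

This section proves the first case of Theorem 5. If $\Gamma$ is max-closed, so is $M$. Starting from any policy $\pi_0$, repeat the following two steps until $v_j$ stops changing:

1. Let $v_j$ maximize $\mathbf 1^{\mathsf T}v$ subject to $v\in M$ and $v\le L_{\pi_j}v$.
2. Let $\pi_{j+1}$ be greedy for $v_j$.

Up to additive constants, this is the alternating heuristic of Petrik and Zilberstein, applied to the expected-loss ABP with uniform $\alpha$ and greedy policy updates.

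**Theorem 6.** *Let $M$ be max-closed, and let $n_A$ be the number of state-action pairs. The iteration stops after $O(n_A(1+H\log H))$ steps. Its output $\hat v$ minimizes $B$ over $M$ for every $\alpha$, and every policy greedy for $\hat v$ has loss at most $2\gamma H\rho(M)$.*

The proof combines a nonexpansive projection (Gordon, 1995; Akian et al., 2008) with the action-elimination argument of Ye (2011) and Hansen et al. (2013).

*Proof.* For $g\in\mathbb R^S$, the polyhedron $\{v\in M:v\le g\}$ is nonempty and max-closed. A maximizer of $\mathbf 1^{\mathsf T}v$ over it is therefore its greatest element, which we denote by $\Pi g$. The map $\Pi$ is monotone and commutes with adding constants, so it is nonexpansive.

Thus $\Pi L$ and $\Pi L_\pi$ are monotone $\gamma$-contractions. Let $\hat v$ and $\hat v_\pi\le\hat v$ be their fixed points. If $v\in M$ and $v\le Lv$, then $v\le\Pi Lv$, and iterating gives $v\le\hat v$. So $\hat v$ is the greatest representable solution of $v\le Lv$. The same argument for $L_\pi$ shows that $v_j=\hat v_{\pi_j}$.

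Take any $v\in M$ and let $b=\max_s(v-Lv)(s)$. The function $v-Hb\mathbf 1$ has a nonpositive residual, so it is at most $\hat v$. Hence

$$B(v)\ge\alpha^{\mathsf T}(v^*-\hat v)\ge B(\hat v).$$

If $v$ attains $\rho=\rho(M)$, we also obtain $v^*\le v+H\rho\mathbf 1\le\hat v+2H\rho\mathbf 1$. A policy $\pi$ greedy for $\hat v$ satisfies $\hat v\le L_\pi\hat v$, and therefore

$$v_\pi\ge L_\pi\hat v=L\hat v\ge v^*-2\gamma H\rho\mathbf 1 .$$

It remains to count the steps. From $v_j\le Lv_j=L_{\pi_{j+1}}v_j$ we get $v_j\le v_{j+1}$, and then $\Pi Lv_j\le v_{j+1}\le\hat v$. The distance to $\hat v$ thus shrinks by a factor $\gamma$ in each step, and the iteration can stop only at $\hat v$. Define

$$g(\pi)=\max\{0,\ \max_s(\hat v-L_\pi\hat v)(s)\}.$$

Since $\hat v-Hg(\pi)\mathbf 1\le\hat v_\pi\le L_\pi\hat v$, we have $g(\pi)\le\|\hat v-\hat v_\pi\|_\infty\le Hg(\pi)$. It follows that $g(\pi_{j+i})\le\gamma^iH\,g(\pi_j)$, and $\gamma^iH<1$ when $i>H\ln H$. The function $g$ takes at most $n_A$ positive values, which gives the bound. ∎

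Each linear program uses only the input data, so the total time is polynomial. To show that the factor $2\gamma H$ is optimal, we use the fact that every constraint type can order two states.

**Lemma 7.** *For every constraint type $R$, there are a rational $c$ and an $R$-constraint on two states $s,t$ that implies $v(s)-v(t)\le c$ and holds when $v(s)-v(t)=c$.*

*Proof.* Take an inequality $w^{\mathsf T}x\le b$ that is valid on $R$, with $w\ne0$. Then $w^{\mathsf T}\mathbf 1=0$. Place $s$ in the positions where $w_i>0$ and $t$ in the others. The constraint says that $v(s)-v(t)$ lies in a closed interval, which contains $0$ and is bounded above. Let $c$ be its upper endpoint. ∎

With a potential satisfying $f(s)-f(t)=c$, this constraint forces $e(s)\le e(t)$ and permits equality. We call it a *link*. A suitable potential exists whenever the links form a forest.

**Proposition 8.** *For every $\Gamma$, no algorithm has a loss factor below $2\gamma H$.*

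*Proof.* Fix a rational $\delta\in(0,1)$. Let $s$ be absorbing with reward $0$. In state $t$, one can move to $s$ with reward $-1$ or stay with reward $-1+\gamma\delta$. Add the link $e(s)\le e(t)$. Every greedy policy then stays and loses $\gamma H(1-\delta)$. The residuals of $e=0$ lie in $[0,1]$, so $\rho(M)\le1/2$. Let $\delta$ tend to $0$. ∎

## 5. Architectures That Are Not Max-Closed

This section shows that a single constraint type that is not max-closed forces the squared horizon.

**Theorem 9.** *Suppose that $R$ is not max-closed. There is a rational $\kappa\in(0,1]$, depending only on $R$, with the following property. For every integer $D\ge1$ and rational $\delta\in(0,\kappa)$, it is NP-hard to distinguish between two kinds of $\{R\}$-instances with at most $3^D+1$ actions per state:*

1. *Some $v\in M$ has $\|v-Lv\|_\infty\le(1-\gamma)(\kappa/2+1/D)$, and all its greedy policies are optimal.*
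2. *Every greedy policy of every $v\in M$ has loss at least $\gamma H(\kappa-\delta)$.*

The reduction is from 3SAT. A value function plays the part of a gambler who places $D$ successive bets on the truth of literals, and the constraints prevent any bet from being favorable. A gambler who knows a satisfying assignment wins on some literal of every clause. If the formula is unsatisfiable, each round has a clause on which the gambler wins nothing. The greedy policy leaves a costly loop only when it sees a large enough win.

### 5.1 Construction

We first find a bet inside $R$. The following lemma is proved in Appendix A.1.

**Lemma 10.** *If $R$ is not max-closed then, after renumbering its coordinates, there are $z,\Delta,w\in\mathbb Q^k$ such that:*

1. *$z\pm\Delta\in R$, and $w^{\mathsf T}x\le w^{\mathsf T}z$ for all $x\in R$;*
2. *$w_1,w_2>0$, $\ w_1+w_2=1$, and $w^{\mathsf T}\mathbf 1=0$;*
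3. *$\Delta_1>0>\Delta_2$, $\ \|\Delta\|_\infty\le1$, and $w_i\Delta_i=0$ for all $i\ge3$.*

Set $\kappa=\min\{\Delta_1,-\Delta_2\}$.

The point $z$ need not be constant, and the architecture may have no way to fix the differences between its coordinates. We overcome this by using many translated copies of each state and averaging over the translations. Add a constant to $z$ and choose a positive integer $q$ so that the numbers $n_i=qz_i$ are nonnegative integers. Let $K=\max_i n_i$, and choose an integer $N>K$ such that

$$\xi:=\frac{\|w\|_1HK}{N}<\frac{\delta}{D+1}.\tag{1}$$

Fix a 3SAT formula. A *word* is a sequence of at most $D$ literals, and $\varnothing$ is the empty word. A *clause tree* is grown from the root $\varnothing$ as follows. At each node $u$ of length less than $D$, choose a clause, and give $u$ the children $u\ell$ for the literals $\ell$ of that clause. A clause tree has at most $3^D$ leaves, all of length $D$. Since $D$ is constant, there are polynomially many words and clause trees.

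**States and actions.** Every word and every clause tree $F$ has a *family* of states $(F,1),\dots,(F,N)$, with potential $f(F,t)=t/q$.

- The states of a word are absorbing, with reward $0$.
- The states of a clause tree $T$ are *traps*. A trap has an action *stay*, which is a self-loop with reward $-\kappa+\gamma\delta$. For each leaf $u$ of $T$, it also has an *exit* with reward $-\kappa$, leading to a uniformly random state of family $u$.
- For every family $F$ and ordered pair $t\ne t'$, there is an unconstrained *test state* with potential $0$. Its first action leads to $(F,t)$ with reward $0$. Its second leads to $(F,t')$ with reward $-\gamma H$.

**Constraints.** Given three families, the gadget $G(F_1,F_2;F_0)$ has one $R$-constraint for each $t=1,\dots,N-K$. Position $i$ of this constraint holds:

- the state $(F_i,t+n_i)$, if $i\in\{1,2\}$;
- the state $(F_0,t+n_i)$, if $i\ge3$ and $w_i\ne0$;
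- a new *auxiliary* state, if $w_i=0$. This state is absorbing, with reward $0$ and potential $(t+n_i)/q$.

The potentials in the $k$ positions form the vector $z+(t/q)\mathbf 1$. If $\mathbf e\in\mathbb R^k$ lists the values of $e$ in these positions, the constraint therefore reads

$$z+\mathbf e\in R.\tag{2}$$

We install $G(uX,u\bar X;u)$ for every word $u$ of length less than $D$ and every variable $X$. We also install $G(\varnothing,\varnothing;T)$ for every clause tree $T$. The instance has polynomial size.

In the unshaped MDP, $v^*$ equals $0$ on the absorbing states and $-\kappa$ on the traps. A policy that stays in a trap loses

$$-\kappa+H(\kappa-\gamma\delta)=\gamma H(\kappa-\delta)\tag{3}$$

there. Since $v^*$ is constant on each family, a policy that takes the second action in a test state loses at least $\gamma H$.

### 5.2 Analysis

**Lemma 11.** *If the formula is satisfiable, the instance is of the first kind in Theorem 9.*

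*Proof.* Fix a satisfying assignment, and call a word true when all its literals are true. Define the stakes

$$\theta(u,X)=\begin{cases}\kappa/(D\Delta_1)&\text{if $u$ is true and $X$ is true},\\ \kappa/(D\Delta_2)&\text{if $u$ is true and $X$ is false},\\ 0&\text{if $u$ is not true.}\end{cases}$$

Then $|\theta|\le1/D$. Define $y(\varnothing)=0$ and

$$y(uX)=y(u)+\theta(u,X)\Delta_1,\qquad y(u\bar X)=y(u)+\theta(u,X)\Delta_2 .$$

A true word has $y(u)=\kappa|u|/D$. The first false literal lowers $y$ by at most $1/D$, and later literals leave it unchanged. Hence $-1/D\le y\le\kappa$.

Set $e(u,t)=y(u)$ for words and $e(T,t)=0$ for traps. In $G(uX,u\bar X;u)$, give the auxiliary state in position $i$ the value $y(u)+\theta(u,X)\Delta_i$. Give all other auxiliary states the value $0$. Give each test state of family $F$ the value $\gamma e(F,1)$.

By part 3 of Lemma 10, every constraint has $\mathbf e=y(u)\mathbf 1+\theta(u,X)\Delta$ or $\mathbf e=0$. So (2) holds, and $e$ is representable.

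On absorbing states the residual is $(1-\gamma)e$, which lies in the interval

$$(1-\gamma)\,[-1/D,\ \kappa+1/D].$$

Every clause tree has a true leaf, reached by following a true literal of each chosen clause. The best exit from a trap therefore has value $-\kappa+\gamma\kappa$, which exceeds the value $-\kappa+\gamma\delta$ of staying. The residual in a trap is thus $(1-\gamma)\kappa$. In a test state, only the first action is greedy and the residual is $0$.

All greedy policies are therefore optimal, and all residuals lie in the displayed interval. Part 1 of Lemma 1 completes the proof. ∎

**Lemma 12.** *If the formula is unsatisfiable, the instance is of the second kind in Theorem 9.*

*Proof.* Suppose that $e$ is representable and has a greedy policy $\pi$ with loss below $\gamma H(\kappa-\delta)$. Then $\pi$ takes the first action in every test state. It follows that $e(F,t')-e(F,t)\le H$ for all $F,t,t'$.

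Let $\bar e(F)$ be the mean of $e$ over family $F$. The mean over any $N-K$ states of the family differs from $\bar e(F)$ by at most $HK/N$. By (2) and Lemma 10, each constraint implies $w^{\mathsf T}\mathbf e\le0$, an inequality in which the auxiliary states do not appear. Average it over the constraints of $G(F_1,F_2;F_0)$. Since $\sum_{i\ge3}w_i=-1$, we obtain

$$w_1\bar e(F_1)+w_2\bar e(F_2)\le\bar e(F_0)+\xi.\tag{4}$$

Consider a word $u$ of length less than $D$. By (4), each variable $X$ has a literal $\ell\in\{X,\bar X\}$ with $\bar e(u\ell)\le\bar e(u)+\xi$. For each variable, declare one such literal false. The resulting assignment falsifies some clause, and every literal of that clause satisfies this inequality.

Grow a clause tree $T$ by choosing such a clause at every node. For each leaf $u$ of $T$,

$$\bar e(u)\le\bar e(\varnothing)+D\xi\le\bar e(T)+(D+1)\xi<\bar e(T)+\delta .$$

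The second inequality is (4) for $G(\varnothing,\varnothing;T)$, and the third is (1).

Choose $t$ with $e(T,t)\ge\bar e(T)$. Every exit from $(T,t)$ has value

$$-\kappa+\gamma\bar e(u)<-\kappa+\gamma\delta+\gamma e(T,t).$$

So $\pi$ stays in this trap, and (3) contradicts the assumed loss. ∎

Lemmas 11 and 12 prove Theorem 9.

*Proof of Theorem 5.* Theorem 6 and Proposition 8 settle the max-closed case. Lemma 1 and Proposition 8 settle the case of unlimited time.

Now let $\Gamma$ contain a type that is not max-closed. Section 3 gives the upper bound $2\gamma H^2$. Suppose that a polynomial-time algorithm has loss factor

$$C<\frac{\kappa D}{\kappa D+2}\cdot2\gamma H^2\tag{5}$$

for some $D$. For small $\delta$, we have $C(1-\gamma)(\kappa/2+1/D)<\gamma H(\kappa-\delta)$. Running the algorithm and computing the loss of its policy then distinguishes the two kinds of instances in Theorem 9. Every $C<2\gamma H^2$ satisfies (5) for some $D$. ∎

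The exact constant uses a growing number of actions. The quadratic dependence on the horizon already appears with four actions, by taking $D=1$ in (5).

## 6. Combining Linear Value Functions

This section considers linear value function approximation. The input is an MDP and a matrix of $d$ features whose span $M$ contains $\mathbf 1$. Petrik and Zilberstein suggest taking the state-wise minimum of several approximate solutions, while Theorem 6 points to the maximum. We allow an algorithm to return either combination, and we still compare its loss with $\rho(M)$.

**Theorem 13.** *Unless P = NP, no polynomial-time algorithm for linear features has a loss factor below $2\gamma H^2$, even on deterministic MDPs. This remains true if the algorithm may return:*

1. *the minimum of any finite number of members of $M$; or*
2. *the maximum of at most $d^{\,p}$ members of $M$, for any fixed $p\ge1$.*

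*On the other hand, a polynomial-time algorithm attains the factor $2\gamma H$ with the maximum of $|S|$ members of $M$.*

Taking maxima thus recovers the ABP guarantee efficiently, but no number of terms polynomial in $d$ suffices.

*Proof.* Apply Section 5 to $R=\{x_1+x_2=2x_3\}$, with $z=0$, $\Delta=(1,-1,0)$, and $w=(\tfrac12,\tfrac12,-1)$. Then $\kappa=1$, $K=0$, and $\xi=0$, and we may take $N=1$. There are no test or auxiliary states. The potential is constant, the MDP is deterministic, and $M$ is a subspace whose basis is found by Gaussian elimination. This proves the first claim.

Lemma 12 uses representability only through the inequalities

$$\tfrac12e(uX)+\tfrac12e(u\bar X)\le e(u),\qquad e(\varnothing)\le e(T).$$

State-wise minima preserve them, which proves part 1. Part 2 needs a different reduction, given in Appendix A.2.

For the last claim, let $M^\vee$ be the set of finite maxima of members of $M$. A function $v$ lies in $M^\vee$ exactly when, for each state $s$, some $v^s\in M$ satisfies $v^s\le v$ and $v^s(s)=v(s)$. This describes $M^\vee$ by a linear system of polynomial size and expresses $v$ as a maximum of $|S|$ terms. The polyhedron $M^\vee$ is max-closed and $\rho(M^\vee)\le\rho(M)$, so Theorem 6 applies. ∎

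**Remark 14.** The squared horizon is also necessary for the expected loss $\alpha^{\mathsf T}(v^*-v_\pi)$. Take $D=1$ in the instance above, so that traps correspond to clauses, and let $\alpha$ be uniform on the traps. The proof of Lemma 12 extracts from $e$ an assignment such that the greedy policy stays in the trap of every falsified clause. For every $\epsilon>0$, it is NP-hard to distinguish satisfiable 3SAT formulas from those in which every assignment falsifies at least a fraction $1/8-\epsilon$ of the clauses (Håstad, 2001). Satisfiable formulas give $\rho(M)\le\frac32(1-\gamma)$. Guaranteeing expected loss $C\rho(M)$ is therefore NP-hard for every $C<\gamma H^2/12$.

## 7. Discussion and Related Work

This section relates the dichotomy to the complexity of the bilinear programs and to earlier results. The two programs behave differently, as the following theorem shows. Its proof is in Appendix A.3.

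**Theorem 15.** *Fix an architecture $\Gamma$.*

1. *Computing the optimal value of the robust ABP is NP-hard.*
2. *The expected-loss ABP is solvable in polynomial time if $\Gamma$ is max-closed. Otherwise, it is NP-hard to decide whether $\min_{v\in M}B(v)=0$.*

Residual minimization is thus hard on both sides of the dichotomy, even for state aggregation. Its hardness does not determine which policy guarantees can be met efficiently.

The factor $2\gamma/(1-\gamma)^2$ is known to be tight for approximate value and policy iteration, relative to their per-iteration errors (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). Those examples concern particular algorithms, whereas Theorem 9 applies to every efficient algorithm that returns a representable function. Guarantees linear in the horizon have been obtained through nonconvex optimization (Petrik, 2012; Xie and Jiang, 2020) and through nonstationary policies (Scherrer and Lesner, 2012). The latter fall outside Definition 4.

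Lee and Yang (2026) study the geometry and stationary points of Bellman residual objectives. Kane et al. (2022) prove computational hardness for exponentially large MDPs whose optimal value functions are exactly linear. In our setting, an exactly representable $v^*$ is found by linear programming, and all the difficulty comes from approximation error.

The closest precedent for the tractable side is Petrik and Subramanian (2014), who use robust MDPs to obtain a loss linear in the horizon under aggregation. Max-plus approximation methods (Akian et al., 2008; Bach, 2019) use projections like $\Pi$.

Max-closure is also a classical tractability condition in constraint satisfaction (Jeavons and Cooper, 1995). Bodirsky and Mamino (2018) show that adding any semilinear relation that is not max-closed to a language defining all the max-closed ones makes satisfiability NP-hard. Part 2 of Theorem 15 is an analogue of their result. Theorem 9 needs more, because $M$ is convex and a bound on the policy loss enforces further conditions only with large slack. Its gap is similar in spirit to those for promise constraint satisfaction (Austrin et al., 2017; Barto and Kozik, 2022), although the proof uses only the NP-hardness of 3SAT.

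## 8. Conclusion and Future Work

We determined the best polynomial-time loss factor for every finite polyhedral architecture. Max-closed architectures attain the guarantee of approximate bilinear programming. All others lose exactly one more factor of the horizon, unless P = NP.

The lower bounds allow constraints on arbitrary tuples of states. An architecture tied to a fixed geometry, such as concave functions on a line, may have a smaller constant. We have also not determined the exact factor for a fixed number of actions or for the expected loss. Finally, the efficient algorithm reads the whole MDP, and a sampled version would require further assumptions.

## Appendix A. Proofs

### A.1 Structure of Constraint Types

*Proof of Lemma 10.* Write $R_J$ for the projection of $R$ onto a set $J$ of coordinates. It is a rational polyhedron containing the constants. Choose an inclusion-minimal $J$ for which $R_J$ is not max-closed.

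First suppose that $R_J$ is full-dimensional. A half-space $w^{\mathsf T}x\le b$ with at most one positive coefficient is max-closed, and so is any intersection of such half-spaces. Hence some facet of $R_J$ has an outer normal $w$ with two positive entries. Let $z$ be a rational point in the relative interior of this facet.

Otherwise, some nonzero rational vector is orthogonal to $R_J$. Choose such a vector $w$ with minimal support $J'$. Since $w^{\mathsf T}\mathbf 1=0$, we have $|J'|\ge2$. If $|J'|=2$, two coordinates agree throughout $R_J$. Deleting one of them would leave a projection that is not max-closed, contrary to the choice of $J$.

Thus $|J'|\ge3$, and after a possible change of sign, $w$ has two positive entries. By minimality of the support, every vector orthogonal to $R_{J'}$ is a multiple of $w$. The affine hull of $R_{J'}$ is therefore the hyperplane $w^{\mathsf T}x=0$. Replace $J$ by $J'$, and let $z$ be a rational point in the relative interior of $R_J$.

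In both cases, number the two positive entries $1$ and $2$. For a small rational $\eta>0$, the points $z\pm\eta(w_2,-w_1,0,\dots,0)$ lie in $R_J$. Lift them to rational points $x^+,x^-\in R$. Redefine $z=(x^++x^-)/2$, set $\Delta=(x^+-x^-)/2$, and extend $w$ by zeros.

Finally, scale $w$ so that $w_1+w_2=1$, and shrink $\Delta$ if necessary so that $\|\Delta\|_\infty\le1$. The identity $w^{\mathsf T}\mathbf 1=0$ holds because $w^{\mathsf T}x$ is bounded above on the constant vectors. ∎

### A.2 Maxima of Polynomially Many Functions

*Proof of Theorem 13, part 2.* For every $\epsilon>0$, it is NP-hard to approximate the chromatic number $\chi$ of an $n$-vertex graph within a factor $n^{1-\epsilon}$ (Zuckerman, 2007). We use tuples of vertices to handle large outputs, an idea taken from Alekhnovich et al. (2008).

Suppose that an algorithm has loss factor $C<2\gamma H^2$. Choose a rational $\delta\in(0,1)$ with $C<2\gamma H^2(1-\delta)$. Then fix an integer $\omega>2H/\delta$, the number $\epsilon=1/(8\omega)$, and an integer $t\ge3p\omega/\epsilon$.

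Given a graph with $n\ge2$ vertices, use $k=\lceil n^\epsilon\rceil$ colors. A representable function has a constant term $\tau$ and a coefficient $x_{i,c}$ for each vertex $i$ and color $c$. Thus $d=nk+1\le n^3$. The states and their represented values are as follows.

- An anchor state has value $\tau$.
- For each nonempty clique $Q$ with at most $\omega$ vertices and each color $c$, the state $(Q,c)$ has value $\tau+\sum_{i\in Q}x_{i,c}$.
- For each $t$-tuple $\mathbf i$ of vertices and $t$-tuple $\mathbf c$ of colors, the state $(\mathbf i,\mathbf c)$ has value $\tau+\frac1t\sum_l x_{i_l,c_l}$.
- For each $\mathbf i$, a trap has value $\tau$. It can stay with reward $-1+\gamma\delta$, or exit to any $(\mathbf i,\mathbf c)$ with reward $-1$.
- For each $(Q,c)$, a test state has value $\tau$. It can move to the anchor with reward $0$, or to $(Q,c)$ with reward $-\gamma H$.

States of the first three kinds are absorbing, with reward $0$. The MDP is deterministic and has polynomial size.

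Suppose that $\chi\le k$. Take $\tau=0$, and let $x$ be the indicator of a proper coloring. The absorbing states have values in $[0,1]$, the traps have residual $1-\gamma$, and the test states have residual $0$. So $\rho(M)\le(1-\gamma)/2$, and the algorithm's loss is below $\gamma H(1-\delta)$.

Conversely, suppose that $v=\max_{j\le m}v^j$, with $m\le d^{\,p}$, has a greedy policy whose loss is below $\gamma H(1-\delta)$. Shift all the $v^j$ by a common constant so that $\max_j\tau^j=0$. The policy must move to the anchor from every test state and exit from every trap. Hence $v(Q,c)\le H$ for all $Q$ and $c$, and every $\mathbf i$ has some $\mathbf c$ with $v(\mathbf i,\mathbf c)\ge\delta$.

Define

$$V_{j,c}=\{i:v^j(\{i\},c)\ge\delta/2\},\qquad V_j=\bigcup_cV_{j,c}.$$

No $V_{j,c}$ contains a clique $Q$ of size $\omega$, since otherwise

$$v^j(Q,c)=\sum_{i\in Q}v^j(\{i\},c)-(\omega-1)\tau^j\ge\omega\delta/2>H .$$

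For each $\mathbf i$, there are $j$ and $\mathbf c$ for which the $t$ numbers $v^j(\{i_l\},c_l)$ have mean at least $\delta$. Each number is at most $H$, so at least a fraction $\delta/(2H)>1/\omega$ of them reach $\delta/2$. Every tuple of vertices therefore has at least $t/\omega$ entries in a single $V_j$.

Let $U$ be a nonempty set of vertices, and let $\beta=\max_j|U\cap V_j|/|U|$. For a uniformly random tuple in $U^t$, the union bound gives $1\le m\,2^t\beta^{t/\omega}$. Therefore

$$\beta\ge2^{-\omega}m^{-\omega/t}\ge2^{-\omega}n^{-\epsilon}.$$

If $|U|\ge\sqrt n$, some $U\cap V_{j,c}$ thus has $\Omega(n^{1/2-2\epsilon})$ vertices, and $1/2-2\epsilon\ge1/4$. By the Erdős–Szekeres bound, a graph with $g$ vertices and no $\omega$-clique has an independent set of size $\Omega(g^{1/\omega})$. So $U$ contains an independent set of size $\Omega(n^{2\epsilon})$. Removing such sets until fewer than $\sqrt n$ vertices remain shows that

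$$\chi\le O(n^{1-2\epsilon})+\sqrt n\le n^{1-\epsilon}$$

for large $n$.

Computing the loss of the algorithm's policy therefore certifies either $\chi\le n^{1-\epsilon}$ or $\chi>n^\epsilon$. Reporting $n^{1-\epsilon}$ in the first case and $n$ in the second approximates $\chi$ within a factor $n^{1-\epsilon}$. ∎

### A.3 Complexity of the Bilinear Programs

*Proof of Theorem 15, part 1.* By Lemma 1, $2\rho(M)\le1$ exactly when some representable $e$ satisfies

$$0\le e-Le\le\mathbf 1.\tag{6}$$

To *pin* a state $s$, add absorbing states $s^-$ and $s^+$ with rewards $0$ and $-1$, together with the links $e(s^-)\le e(s)\le e(s^+)$. Condition (6) forces $e(s^-)\ge0$ and $e(s^+)\le0$, so all three values are $0$. These values satisfy the links, and they satisfy (6) at $s^\pm$.

Given a 3SAT formula, create the following states.

- Each literal has an absorbing state with reward $0$.
- Each variable has a pinned state with one action. It has reward $-\gamma H/2$ and leads to the variable's two literals with equal probability.
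- Each clause has a pinned state with one action per literal. The action has reward $-H$ and leads to that literal.

The links form a forest, so the required potential exists. Condition (6) implies $e(X)+e(\bar X)\le H$ for every variable, and $\max_\ell e(\ell)\ge H$ over the literals of every clause. The literals with value at least $H$ are then consistent and satisfy the formula. Conversely, given a satisfying assignment, the values $H$ on true literals and $0$ elsewhere satisfy (6). ∎

*Proof of Theorem 15, part 2.* The max-closed case is Theorem 6. Otherwise, take $x^\pm=z\pm\Delta$ from Lemma 10 and let $g=\max\{x^+,x^-\}$. Then $w^{\mathsf T}g>w^{\mathsf T}z$, so $g\notin R$. The sets $I^\pm=\{i:x_i^\pm=g_i\}$ are nonempty and together contain every coordinate.

For each variable of a 3SAT formula, create a block of $k$ absorbing states with rewards $(1-\gamma)g_i$, and constrain the block to lie in $R$. Associate the positive literal with the states in $I^+$ and the negative literal with those in $I^-$.

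Each clause has an unconstrained state with one action per literal. The action moves uniformly to the states of that literal, and its reward is $-\gamma$ times the mean of $g$ over them. Let $\alpha$ be uniform on the clause states. Then $v^*=g$ on each block and $v^*=0$ on each clause state.

Shifting by constants shows that

$$\min_{v\in M}B(v)=\min\{\alpha^{\mathsf T}(v^*-v):v\in M,\ v\le Lv\}.$$

On a block, the condition $v\le Lv$ says that $v\le g$. A clause state can then have value at most $0$, and it can have value $0$ exactly when $v=g$ on all states of one of its literals. A block can meet this condition for either of its literals, using $x^+$ or $x^-$. It cannot meet it for both, since $g\notin R$. The minimum is therefore $0$ if and only if the formula is satisfiable. ∎
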